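# Mutual free riding: polynomial lower bounds for equilibria in multiagent online covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether equilibria with predictions can have small parameters beyond multiagent ski-rental. In our game, selfish agents pledge toward $m$ equally priced group licenses, and each privately known request can be served by any one of at most $d$ licenses. An agent acting alone can be $(d+1)$-competitive. With two agents, each compared with its best hindsight response to the other's program, the optimal ratio becomes polynomial in $m$.

Call an algorithm *self-reliant* if its expected rent stays bounded whatever the others do. With such algorithms, some agent has ratio $\Omega(m^{0.23})$ already for $d=2$, and $\Omega(m^{1-\varepsilon})$ for a constant $d=d(\varepsilon)$. Ratio $m+1$ is attainable. For arbitrary algorithms and a suitable polylogarithmic $d$, the optimal ratio is $\sqrt m$ up to polylogarithmic factors. For unrestricted $d$, even perfect self-predictions leave the consistency polynomial. All lower bounds allow randomization and communication.

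## 1 Introduction

Consider two departments that buy site licenses for software. Each task can be done with any of a few products, and a license bought by one department is available to both. A department that does not know its future tasks will sometimes buy the wrong product. That product may be exactly what the other department needs next, so each has a reason to wait for the other's mistakes.

Engelberg and Naor [3] modeled situations of this kind as *online games*, in which every player chooses an online algorithm and cares about its competitive ratio. Istrate, Bonchiş and Bogdan [1, 2] added predictions. Using the notions of robustness and consistency [4, 5], they defined *equilibria with predictions* and analyzed them for a single group license. They asked for more general results, and for the parameters at which such equilibria exist [1].

For this theory to extend to other problems, good single-agent guarantees must survive the presence of other agents, at least when we are free to design everybody's algorithm. We test this on the game with several licenses, whose single-agent version is online set cover [6] with rents.

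**Contributions.** We address two questions.

1. If every agent can be competitive alone, can all agents be competitive together?
2. If not, do accurate self-predictions repair the loss?

Both answers are negative. The table gives the best ratio that two or more agents can have simultaneously, when requests are private and deviations are evaluated against the others' programs. Tildes hide polylogarithmic factors.

| Algorithms | Request size $d$ | Alone | In the game |
|---|---|---|---|
| self-reliant | $2$ | $\le 3$ | $\Omega(m^{0.23})$ |
| self-reliant | constant $d(\varepsilon)$ | $\le d+1$ | $\Omega(m^{1-\varepsilon})$, at most $m+1$ |
| arbitrary | $\lceil 6000\log^5 m\rceil$ | $\le d+1$ | $\tilde\Theta(\sqrt m)$ |
| self-reliant, perfect self-predictions | $m$ | $1$ | $\tilde\Omega(\sqrt m)$ |
| arbitrary, perfect self-predictions | $m$ | $1$ | $\tilde\Omega(m^{1/4})$ |

The lower bounds come from one construction principle, which we call **mutual free riding**. We interleave two request sequences so that each agent's algorithm, left to work on its own sequence, buys in advance almost everything the other agent needs. Either agent could then pay very little by holding back. Yet the two sequences are expensive to serve, and somebody must pay.

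Large ratios were known for particular equilibria [1] and against adversarial opponents [2]. Our bounds apply to the *best* profile, and we know of no earlier separation of this kind for online covering. Offline covering games with pledges were studied by Cardinal and Hoefer [7]. A different multiagent ski-rental model, with an evenly shared group pass, appears in [8].

We build on two single-agent techniques. Lu [9] merges bipartite components in random orientations to make an online vertex cover buy nearly every vertex. Doron-Arad and Naor [10] prove a set cover lower bound by randomly thinning a family of candidate covers. We prove the quantitative versions that we need. By themselves such constructions cannot give more than $d+1$; the polynomial bounds come from chaining them across two agents.

**Broader impact.** Our results rule out any general method that turns a $c$-competitive algorithm into an equilibrium with robustness polynomial in $c$. If the resulting algorithms must be self-reliant, no function of $c$ suffices.

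**Outline.** Sections 2 and 3 define the model. Section 4 treats self-reliant algorithms, Section 5 arbitrary ones, and Section 6 perfect self-predictions. Each theorem is followed by its main ideas, and complete proofs are in the Appendix.

## 2 Preliminaries

Logarithms are binary. An *input* $x$ gives each agent $i$ a finite request sequence $\sigma_i$, revealed online, and a self-prediction $\hat\sigma_i$, revealed at the start. Both are private. Algorithms see all past pledges, may exchange messages, and may use private or shared random bits.

For a profile $W=(W_1,\dots,W_n)$, let $\mathrm{cost}_i(W,x)$ be the expected cost of agent $i$. Its benchmark is
$$\mathrm{OPT}_i(W,x)=\inf_V\ \mathrm{cost}_i\big((V,W_{-i}),x\big),$$
where the deviation $V$ may depend on $x$. The others keep their *programs* and react to the deviation, as in policy regret [11]. For nonadaptive programs this is the benchmark of [1].

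**Definition 1.** A profile is *$\lambda$-robust* if $\mathrm{cost}_i\le\lambda\,\mathrm{OPT}_i$ for every agent and every input. It is *$\mu$-consistent* if $\mathrm{cost}_i\le\mu\,\mathrm{OPT}_i$ for every agent whenever all predictions are correct. Following [1], a profile with both properties is an *equilibrium with predictions* with parameters $(\lambda,\mu)$.

We allow no additive constant. A lower bound on robustness applies in particular to predictionless algorithms, and hence to their pure and mixed competitive ratio equilibria.

## 3 The Multi-License Ski-Rental Problem

**Definition 2.** There are $m$ licenses, each with integer price $B>1$. A *request* is a nonempty set of at most $d$ licenses. It is *served* if one of them has been bought. Each day proceeds as follows.

1. Each agent learns its request for the day, if it has one.
2. Agents simultaneously pledge nonnegative integer amounts toward licenses not yet bought.
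3. Each license whose pledges total at least $B$ is bought, permanently and for everybody, and those pledges are paid in full. Other pledges are void.
4. Each agent whose request is unserved pays a rent of $1$.

For $m=1$, with requests on an initial segment of days, this is the game of [1], except that idle agents may also pledge. For $d=2$ it is a vertex cover game. Buying everything shows that $\mathrm{OPT}_i\le mB$.

**Definition 3.** An algorithm is *self-reliant* if there is $\Gamma<\infty$ such that its expected total rent is at most $\Gamma$, on every input and against every behavior of the others. The bound $\Gamma$ may depend on $n,m,B$.

Any algorithm with a finite ratio against adversarial opponents, the "pessimal others" case of [2], is self-reliant. So is any algorithm that never rents, as in standard online covering.

Our baseline is the usual primal-dual rule [12]. The *counter algorithm* keeps a counter for each license. Whenever it pays rent, it increments the counters of all licenses in the request. When a counter reaches $B$, it pledges $B$ for that license on the next day.

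**Observation 1.** Let $Y$ be the set of licenses already bought when the counter algorithm starts, and let $Z$ be any set. If all but $r$ of its requests meet $Y\cup Z$, its cost is at most $(d+1)(r+B|Z|)$. Its cost is also at most $2mB$.

Indeed, counters never exceed $B$, so it pays rent at most $r+B|Z|$ times and at most $mB$ times. Its purchases cost at most the sum of the counters. That sum is at most $d$ times the rent, and at most $mB$. In particular, an agent acting alone is $(d+1)$-competitive.

## 4 Multi-License Ski-Rental: The Self-Reliant Case

**Theorem 1.** *Let $n\ge2$ and $B>1$.*

*(a) For $d=2$, every $\lambda$-robust profile of self-reliant algorithms has $\lambda=\Omega(m^{0.23})$.*

*(b) For each fixed $d\ge12$, every such profile has $\lambda=\Omega(m^{1-\varepsilon_d})$, where $\varepsilon_d=O(\log\log d/\log d)$.*

*(c) For every $d$, the self-reliant profile in which each agent rents $B$ times and then buys all remaining licenses is $(m+1)$-robust.*

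Thus, for a large constant $d$, buying everything is nearly the best that self-reliant agents can do. The deviations used in (a) and (b) never rent. These lower bounds therefore hold for *all* profiles when renting is forbidden.

**Highlights of Proof Ideas.** Arrange the licenses in hidden layers $L_0,L_1,\dots,L_D$. The agents take turns receiving requests. In phase $t$, the requests lie in $L_{t-1}\cup L_t$ and are all served by $L_{t-1}$. They are drawn so that an online algorithm nevertheless buys almost all of both layers.

If agent 2 holds back, agent 1 buys almost all of $L_1,L_3,\dots$, which is what agent 2 needs. If agent 1 buys $L_0$ and then holds back, agent 2 buys almost all of $L_2,L_4,\dots$, which is what agent 1 needs. The two benchmarks together pay only for $L_0$ and for the few licenses left unbought. The actual play must pay for $\Omega(m)$ licenses. $\square$

## 5 Equilibria of Arbitrary Algorithms

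An algorithm that is not self-reliant can threaten to rent forever once it detects a deviation. Such threats help, but the ratio remains polynomial.

**Theorem 2.** *Let $n\ge2$ and $B>1$.*

*(a) If $d\ge6000\log^5m$, every $\lambda$-robust profile has $\lambda=\Omega\big(\sqrt{m/\log^5m}\big)$.*

*(b) For every $d$, there is a deterministic, predictionless profile that is $(2\lceil\sqrt m\rceil+d+1)$-robust.*

**Highlights of Proof Ideas.** To avoid punishment, a deviator must behave exactly as it would on some other input. It can no longer buy the few missing licenses. We therefore make the requests tolerate a fraction of missing licenses, and let that fraction grow slowly from phase to phase. Agent 1 obtains the first layer by pretending to need it, which may cost an extra factor $\lambda$. This factor accounts for the square root.

The upper bound combines a trigger strategy [13] with an entry fee of about $B\sqrt m$, which an agent must pay before it starts buying. $\square$

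## 6 Equilibria with Perfect Self-Predictions

An agent that acts alone and knows its own future is $1$-competitive. In the game, consistency is polynomial even if no robustness is required.

**Theorem 3.** *Let $n\ge2$, $B>1$ and $d=m$. Every $\mu$-consistent profile has $\mu=\Omega\big((m/\log m)^{1/4}\big)$. If its algorithms are self-reliant, then $\mu=\Omega\big((m/\log m)^{1/2}\big)$.*

**Highlights of Proof Ideas.** Each phase has many equally cheap solutions. A small fraction of them are inherited from the previous phase, and all the rest serve the next phase. The owner of the phase cannot tell the two kinds apart, even knowing all its own requests. It therefore almost always buys a solution to the other agent's next phase. $\square$

## 7 Limitations of our Study

Our agents know each other's programs, but not each other's future requests. This is less information than the perfect others' predictor of [1]. The robustness lower bounds remain valid with fallible predictors of any kind, since their proofs hold all predictions fixed. Theorem 3 concerns self-predictions only.

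The upper bounds assume equal prices. They give equilibria in the sense of Definition 1, and we do not claim that they consist of exact best responses. The hard inputs are long: Theorem 2 uses quasipolynomially many distinct requests, and Theorem 3 exponentially many.

## 8 Conclusions and Open Problems

A covering problem with a constant competitive ratio can force a nearly linear ratio on two self-reliant agents. Several questions remain. What is the exact exponent for $d=2$? Can threats give a ratio independent of $m$ when $d$ is constant? Do perfect self-predictions give polylogarithmic consistency for constant $d$? A positive answer to the last question would make predictions far more valuable to self-reliant agents in a game than to a single agent.

## 9 Appendix

### 9.1 Common tools

Only agents 1 and 2 receive requests, so any further agent has benchmark $0$. Licenses that occur in no request can be ignored. It therefore suffices to prove each lower bound along a sequence of values of $m$ with bounded consecutive ratios. In Theorems 1 and 2, all predictions are fixed to one arbitrary value.

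An input consists of phases $0,1,\dots,D$ of fixed lengths. Phase $0$ has no requests. Agent 1 owns the odd phases, and agent 2 the positive even ones. To *request* a set means to present it on $N\ge mB$ consecutive days.

A run is *prompt* if every request of an agent following $W$ is served by the end of its $N$ days. A run that is not prompt costs such an agent at least $N$ in rent. Its expected rent is bounded independently of $N$ in two cases:

- its algorithm is self-reliant;
- everybody follows $W$ on an input where $W$ guarantees a ratio $\rho$, so that its cost is at most $\rho mB$.

Every run whose promptness we use is of one of these kinds. By Markov's inequality, we can fix $N$ so large that each is prompt with probability at least $1-1/m$.

**Lemma 4 (averaging).** *Consider a random input on which $W$ guarantees ratio $\rho$. Suppose that serving all requests always takes at least $\tau$ licenses, and that $\mathbb E[\mathrm{OPT}_1+\mathrm{OPT}_2]\le bB$. Then $\rho\ge\tau/b$.*

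*Proof.* In every run, either $\tau$ licenses are bought or some request costs $N\ge\tau B$ in rent. The total cost is thus at least $\tau B$, and its expectation is at most $\rho bB$. $\square$

**Lemma 5 (imitation).** *Let $x'$ differ from $x$ only in agent $i$'s requests and prediction. Let $p$ be the probability that, in the run of $W$ on $x'$, some request that $i$ has in $x$ is unserved at the start of its day. Then $\mathrm{OPT}_i(W,x)\le\mathrm{cost}_i(W,x')+pmB$.*

*Proof.* Agent $i$ behaves as it would on $x'$ until it sees an unserved true request. On that day it buys all remaining licenses and stops. Until then the run coincides with the run on $x'$, and the agent never pays rent. $\square$

The next lemma is a form of the thinning argument of [10].

**Lemma 6 (thinning).** *Let $I_0\supset\dots\supset I_j$, where each set is a uniformly random $1/Q$ fraction of its predecessor. Let $J_0\subseteq\dots\subseteq J_j$, where $J_s$ meets $I_s$ and depends only on $I_0,\dots,I_s$ and independent randomness. Then $|J_j|\ge j$ with probability at least $1-j^2/Q$.*

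*Proof.* If $|J_{s-1}|<j$, then $I_s$ meets $J_{s-1}$ with conditional probability at most $j/Q$. When it does not, $J_s$ is strictly larger than $J_{s-1}$. Take a union bound over $s=1,\dots,j$. $\square$

**Gadgets.** A *gadget* is a random request sequence on a fixed *pool* of licenses. We pad it to a fixed length by repeating its last request. An *online cover* is a growing set that meets each request before the next is revealed, and depends only on the requests so far and on independent randomness. Licenses of the pool outside this set are *holes*.

**Gluing.** In Theorems 1 and 2, each phase presents independent gadgets one after another. We embed their pools in a ground set of size $m$, in a way that may depend on the gadgets. Pools of the same agent will have disjoint images, and those of agent 2 will avoid a fixed set $L_0$. Finally, we name the ground set by a uniformly random permutation.

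Fix an agent. For every outcome of the gadgets, the naming of its pools is a uniformly random injection. For agent 2 the same holds with $L_0$ included. **This naming is therefore independent of the gadgets.**

Suppose that this agent follows $W$, while the other agent's actions depend only on this naming, on completed gadgets, on the public history and on random bits. Then the purchases made during each of the first agent's gadgets are online for that gadget. They become an online cover if we add, for the analysis only, one license to each request not served in time. On prompt runs nothing is added. So bounds for online covers apply to the run, outside an event of probability $1/m$.

### 9.2 Proof of Theorem 1

Each gadget in this proof has a random *core* of fixed size that meets all its requests. It also contains as many pairwise disjoint requests as the core has licenses. Let $\eta(G)$ bound the expected final number of holes of every online cover of gadget $G$.

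The ground set consists of layers $L_0,\dots,L_D$. In phase $t$, the cores are mapped bijectively onto $L_{t-1}$, and the other licenses of the pools onto $L_t$.

Each agent has the following deviation. On the first day of each phase $t$ that it owns, it buys the missing licenses of $L_{t-1}$. It does nothing else, and it never pays rent. For $t\ge2$, the set $L_{t-1}$ is determined by the other agent's naming and completed gadgets, so the gluing argument applies. The licenses bought are holes of phase $t-1$. Runs that are not prompt contribute at most $B$ to each expectation. Lemma 4 gives
$$\lambda\ \ge\ \frac{\tau}{|L_0|+\sum_G\eta(G)+2}.\tag{1}$$

**(a)** We use random merging, as in [9]. A level-$h$ gadget splits its pool into two classes of size $2^h$, and every request has one license in each class. Either class can serve as the core.

Level $0$ is a single request of two licenses. At level $h$, first run two independent gadgets of level $h-1$, with classes $(A_1,A_1')$ and $(A_2,A_2')$. Swap $A_2$ and $A_2'$ with probability $1/2$. Then request all pairs between the new classes $A_1\cup A_2$ and $A_1'\cup A_2'$.

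At the end of any such gadget, all holes lie in one class. Let $a\ge b$ be the numbers of holes in the two sub-pools just before the swap is drawn. If $b>0$, the two sets of holes land in opposite classes with probability $1/2$, and one of them must then be bought entirely. Whether or not $b>0$, the final number $H$ of holes satisfies
$$\mathbb E[H^2\mid\text{past}]\le\tfrac12\big((a+b)^2+a^2\big)\le\tfrac12\gamma^2(a^2+b^2).$$
Here $\gamma=(1+\sqrt5)/2$, and $\gamma^2$ is the largest eigenvalue of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. By induction $\mathbb E H^2\le\gamma^{2h}$, so we may take $\eta=\gamma^h$.

Use one level-$h$ gadget in each of $D=\lceil(2/\gamma)^h\rceil$ phases, with $|L_t|=2^h$. The odd phases have disjoint pools, so $\tau\ge2^hD/2$. The denominator in (1) is $O(2^h)$, whence $\lambda=\Omega(D)$. Finally, $m=(D+1)2^h=\Theta((4/\gamma)^h)$ and $\log(2/\gamma)/\log(4/\gamma)>0.23$.

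**(b)** Let $k=2^q\ge4$ be the largest power of two with $3k\le d$. Put
$$j=6q,\qquad Q=j^2k^q,\qquad T=Q^j,\qquad u=\lceil j\log_k(3T)\rceil=O(q^3).$$
For a word $z\in\mathbb Z_3^k$ and $c\in\mathbb Z_3$, the *shift* $z+c$ adds $c$ to every coordinate.

*The code.* There are words $z_1,\dots,z_T$ with the following property: any $j$ of them with distinct indices, each shifted arbitrarily, take all three values in all but at most $u$ coordinates.

To see this, choose the words independently and uniformly. For fixed indices and shifts, the coordinates fail independently, each with probability at most $3(2/3)^j\le k^{-2}$. So more than $u$ fail with probability at most $k^{-(u+1)}$. There are at most $(3T)^j\le k^u$ choices of indices and shifts, and a union bound applies. Fix such a code.

*The gadget.* A level-$h$ gadget splits its pool into three classes of size $k^h$, each meeting every request. One of them is the core. Level $0$ is a single request of three licenses.

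At level $h$, first run $k$ independent gadgets of level $h-1$, with classes $A_{\ell,c}$ for $\ell\in[k]$ and $c\in\mathbb Z_3$. Write $S(z)=\bigcup_\ell A_{\ell,z(\ell)}$. Draw $I_0=[T],I_1,\dots,I_j=\{i^*\}$ as in Lemma 6. In stage $s=0,\dots,j$, request in a fixed order every set that

- has at most one license in each of the $3k$ classes, and
- meets $S(z_i+c)$ for all $i\in I_s$ and $c\in\mathbb Z_3$.

These requests have size at most $3k\le d$. The new classes are the three sets $S(z_{i^*}+c)$. They partition the pool, and each meets all old and new requests.

*The holes.* Let $J_s$ be the set of indices $i$ for which some $S(z_i+c)$ is entirely bought after stage $s$. Then $J_s$ meets $I_s$. Otherwise, one hole from each incomplete class would form an unserved request of that stage.

By Lemma 6, $|J_j|\ge j$ with probability at least $1-k^{-q}$, conditionally on everything before stage $0$. In that event, the code property leaves holes in at most $u$ sub-pools. Let $H_\ell$ count the holes at the end of sub-gadget $\ell$. Then
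$$\mathbb E H^q\le(u^q+k^{-q}k^q)\,\mathbb E\max_\ell H_\ell^q\le2u^q\sum_{\ell=1}^k\mathbb E H_\ell^q.$$
Since $(2k)^{1/q}\le3$, induction gives $(\mathbb E H^q)^{1/q}\le2(3u)^h$. We may therefore take $\eta=2k^{\varepsilon h}$, where
$$\varepsilon=\log_k(3u)=O(\log\log d/\log d).$$

*The layers.* Let $|L_t|=2^t$, so that $m=2^{D+1}-1$. Phase $t$ uses $2^{t-1}/k^h<k$ gadgets of level $h=\lfloor(t-1)/q\rfloor$. Their values of $\eta$ total at most $2k\,2^{\varepsilon t}$. For fixed $k$, the denominator in (1) is thus $O(m^\varepsilon)$. The last phase gives $\tau\ge2^{D-1}\ge m/4$. Hence $\lambda=\Omega(m^{1-\varepsilon})$.

**(c)** Let $r$ be agent $i$'s total rent if it never pledges. The others pledge nothing until one of them buys everything. So a deviation either pays at least $B$ for a license before that day, or pays the same rent $r$. Thus $\mathrm{OPT}_i\ge\min(r,B)$. Following the profile costs $r$ if $r<B$, and at most $(m+1)B$ otherwise. $\square$

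### 9.3 Proof of Theorem 2

**(a)** For large $D$, put
$$\varepsilon=\frac1{4D},\qquad j=48D^2,\qquad Q=8^D,\qquad T=Q^{j+1},\qquad k=2000D^5.$$
Then $\varepsilon^2j=3$ and $\ln(6T)\le125D^3=\varepsilon^2k$. The pool is $P=[k]\times\mathbb Z_3$. For a word $z\in\mathbb Z_3^k$, let $S(z)=\{(\ell,z(\ell)):\ell\in[k]\}$.

*The code.* Given words $z_1,\dots,z_T$, call an index $i$ *typical* for $U\subseteq P$ if
$$\Big|\,|U\cap S(z_i+c)|-|U|/3\,\Big|\le\varepsilon k\qquad\text{for all }c\in\mathbb Z_3.$$
For independent uniform words and fixed $U$, Hoeffding's inequality makes each index atypical with probability at most $6e^{-2\varepsilon^2k}$. So $j$ or more indices are atypical with probability at most $(6Te^{-2\varepsilon^2k})^j\le e^{-3k}$. There are $8^k<e^{3k}$ sets $U$. We can therefore fix a code for which every $U$ has fewer than $j$ atypical indices.

*The gadget with tolerance $\alpha\in[0,1/2)$.* Draw $I_0=[T],\dots,I_j$ as in Lemma 6, and then $i^*$ uniformly from the $Q$ elements of $I_j$. In stage $s=0,\dots,j$, request in a fixed order every $e\subseteq P$ such that
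$$|e\cap S(z_i)|>\alpha k\qquad\text{for all }i\in I_s.$$
The *core* is $S(z_{i^*})$, and the two *outputs* are $S(z_{i^*}+1)$ and $S(z_{i^*}+2)$. The gadget has three properties.

1. A set that misses at most $\alpha k$ licenses of the core serves every request. This is immediate from the definition.
2. A set that serves stage $s$ misses at most $\alpha k$ licenses of some $S(z_i)$ with $i\in I_s$. Otherwise its complement would be a request. In particular, it has at least $k/2$ licenses in the pool.
3. With probability at least $1-2j^2/Q$, an online cover leaves at most $(\alpha+2\varepsilon)k$ holes in each output.

For property 3, let $J_s$ consist of the indices $i$ such that $S(z_i)$ has at most $\alpha k$ holes after stage $s$. By property 2 and Lemma 6, $|J_j|\ge j$ with probability at least $1-j^2/Q$. Some index in $J_j$ is then typical for the final set $U$ of holes, so $|U|/3\le(\alpha+\varepsilon)k$. Given $I_j$, the index $i^*$ is independent of $U$. It is therefore typical with probability at least $1-j/Q$, and property 3 follows.

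*The input.* Take a complete binary tree with depths $0,\dots,D$, and put $k$ licenses at each node. Thus $m=(2^{D+1}-1)k$. Let $L_0$ be the set at the root. Each node of depth $t<D$ gets a gadget of tolerance $2\varepsilon t$, presented in phase $t+1$. Its core is mapped to the node and its outputs to the two children.

The gluing conditions hold, and requests have size at most $3k\le6000\log^5m$. Property 2 at depth $D-1$ gives $\tau\ge2^{D-2}k$.

*The benchmarks.* First run $W$ on $(\sigma_1,\emptyset)$. The run is prompt and all of agent 1's gadgets satisfy the conclusion of property 3, except with probability
$$1/m+2^D\cdot2j^2/Q\le2/m.$$
By property 1, every request of $\sigma_2$ is then served before its phase begins. In this run agent 2 has benchmark $0$, so it pays nothing. Lemma 5 gives $\mathbb E\,\mathrm{OPT}_2\le2B$.

Next let $\sigma_1^0$ request the $k$ singletons of $L_0$ in phase $0$, and nothing later. Run $W$ on $(\sigma_1^0,\sigma_2)$. Here agent 1 has benchmark at most $kB$, so its cost is at most $\lambda kB$. Except with probability $2/m$, all of $L_0$ is bought in phase $0$ and all of agent 2's gadgets satisfy the conclusion of property 3. Every request of $\sigma_1$ is then served in advance. Lemma 5 gives $\mathbb E\,\mathrm{OPT}_1\le(\lambda k+2)B$.

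By Lemma 4, $\lambda(\lambda k+4)\ge2^{D-2}k$. Hence $\lambda=\Omega(2^{D/2})=\Omega\big(\sqrt{m/\log^5m}\big)$.

**(b)** Let $s=\lceil\sqrt m\rceil$. An agent *cheats* if, on the first day that it pledges a positive amount, it pledges less than $sB$ on every license. Each agent follows these rules.

- Pledge nothing until you have paid $sB$ in rent.
- On the next day, pledge $sB$ on one missing license and start the counter algorithm.
- If anybody has cheated, never pledge again.

When everybody follows the rules, nobody cheats. By Observation 1, each agent then pays at most $2sB+2mB\le(2s+2)sB$.

The others are deterministic, so it suffices to consider a deterministic deviation of agent $i$. Let $c$ be its cost. If $c\ge sB$, the ratio is at most $2s+2\le2s+d+1$. So assume $c<sB$.

If the deviation never pledges, its run coincides with the prescribed one. Otherwise let $t$ be the first day on which it pledges, and let $r<sB$ be the rent paid before that day. In the prescribed run, agent $i$ pledges nothing through day $t$, and the two runs agree before day $t$. Let $Y$ be the set bought by the end of day $t$ in the prescribed run.

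The deviation cheats, because $c<sB$. So the others make their prescribed pledges on day $t$ and none afterwards. The final set of licenses is $Y\cup Z$, where $Z$ is disjoint from $Y$ and is paid for entirely by agent $i$. Let $r'$ count its requests from day $t$ on that miss $Y\cup Z$. Then
$$c\ge r+r'+B|Z|.$$

If $Z=\emptyset$, its prescribed rent is at most $r+r'\le c<sB$. It therefore never pledges and pays at most $c$. If $Z\ne\emptyset$, then $c\ge B$. Its counter algorithm can only start after $Y$ has been bought, so its prescribed cost is at most
$$2sB+(d+1)(r'+B|Z|)\le(2s+d+1)c.\qquad\square$$

### 9.4 Proof of Theorem 3

All predictions in this proof are correct, including those of imitated inputs. For large even $D$, put
$$K=D^3,\qquad T=\sum_{t=0}^DK^t,\qquad k=\lfloor\log T\rfloor+1,\qquad j=D/2.$$
The licenses are $[k]\times[8D]$. Thus $k=\Theta(D\log D)$ and $m=8Dk$, so $D=\Theta(\sqrt{m/\log m})$. For $z\in[8D]^k$, let $S(z)=\{(\ell,z(\ell)):\ell\in[k]\}$.

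*The code.* There are words $z_1,\dots,z_T$ such that any $j$ of the sets $S(z_i)$, with distinct indices, have a union of size at least $jk/2$. Indeed, expose $j$ independent uniform words one by one. Each entry repeats an earlier entry in its coordinate with conditional probability at most $j/(8D)=1/16$. At least $jk/2$ repeats occur with probability at most $2^{jk}16^{-jk/2}=2^{-jk}$. Since $T^j<2^{jk}$, a union bound applies. Fix such words.

*The input.* Partition $[T]$ uniformly at random into $F_0,\dots,F_D$ with $|F_t|=K^t$. Put $E_t=F_{t-1}\cup F_t$. Phase $t\ge1$ has one slot of $N$ days for each nonempty set $e$ of licenses, in a fixed order. Its owner requests $e$ in that slot exactly when $e$ meets $S(z_i)$ for every $i\in E_t$.

By considering its complement, we see that a set serves phase $t$ if and only if it contains some $S(z_i)$ with $i\in E_t$. The $j$ sets $E_t$ with odd $t$ are disjoint. Hence $\tau\ge jk/2=Dk/4$.

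*The benchmarks.* The run of $W$ on $(\sigma_1,\emptyset)$ depends only on the random bits and the sets $E_t$ with odd $t$. Condition on these. For odd $t$, the set $F_{t-1}$ is still a uniformly random subset of $E_t$ of relative size less than $1/K$.

If the run is prompt, let $i_t$ be the least index in $E_t$ such that $S(z_{i_t})$ is bought by the end of phase $t$. With conditional probability at least $1-1/K$, we have $i_t\in F_t\subseteq E_{t+1}$. In that case all of phase $t+1$ is served in advance. The expected failure probability in Lemma 5 is therefore at most $D/K+1/m$, which is at most $k/m$ for large $D$. Agent 2 pays nothing on $(\sigma_1,\emptyset)$, so $\mathbb E\,\mathrm{OPT}_2\le kB$.

Let $F_0=\{i_0\}$, and let $\sigma_1^0$ request the singletons of $S(z_{i_0})$ in phase $0$. The run on $(\sigma_1^0,\sigma_2)$ depends only on the random bits, on $F_0$ and on the sets $E_t$ with even $t$. If it is prompt, phase $1$ is served in advance. The previous argument applies to the later odd phases. Agent 1 pays at most $\mu kB$ in this run, so $\mathbb E\,\mathrm{OPT}_1\le(\mu+1)kB$.

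Lemma 4 gives $\mu(\mu+2)\ge D/4$, which proves the first bound.

If the algorithms are self-reliant, agent 1 need not imitate anything. It buys $S(z_{i_0})$ in phase $0$ and then stays silent, buying everything if it ever sees an unserved request. By self-reliance, the run is still prompt with probability at least $1-1/m$. Until such a request appears, the run depends on the same information as before. Hence $\mathbb E\,\mathrm{OPT}_1\le2kB$, and Lemma 4 gives $\mu\ge D/12$. $\square$
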